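\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{The Memory Cost of Universal Coding on Countable Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard adaptive codes for memoryless sources on a countable alphabet keep an exact count of each frequent symbol. We study the minimax redundancy of an envelope class when the coder may carry only $S$ nats from one symbol to the next. The coder has a free clock and unlimited computation, and envelopes are assumed non-increasing. Let $R_n^+$ be the minimax redundancy without a memory constraint.

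For light-tailed envelopes, which include all Gumbel envelopes, we find the exact first-order trade-off whenever $S/R_n^+$ tends to a limit larger than one. A code that does not know the envelope comes within any fixed factor $1+\epsilon$ of it. If the limit is smaller than one, the redundancy is of larger order than $R_n^+$. For exponential and stretched exponential envelopes, as for finite alphabets, the least memory of an asymptotically minimax code is $(2+o(1))R_n^+$. For Fr\'echet envelopes, with codes that know the envelope, we find the order of the trade-off for all $S\to\infty$, and its exact constant when $S=o(R_n^+)$. The main tool is a sharp inequality between the entropy of the state of a streaming algorithm and the share of the variance of the symbol counts that the algorithm retains.
\end{abstract}

\section{Introduction}

We consider lossless coding of a message $X_{1:n}$ whose symbols are drawn independently from an unknown law $p$ on $\Np$. Logarithms are natural, and both codelength and memory are measured in nats.

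\subsection{Universal and adaptive source coding}

We identify a code with a probability distribution $Q_n$ on $\Np^n$. Its maximal redundancy over a class $\Lambda$, and the minimax redundancy of the class, are
\[
R^+(Q_n)=\sup_{p\in\Lambda}D(p^n,Q_n),\qquad R_n^+=\inf_{Q_n}R^+(Q_n),
\]
where $D$ is relative entropy. Boucheron, Garivier and Gassiat \cite{BGG} proposed the \emph{envelope classes} $\Lambda(f)=\{p: p_j\le f_j\text{ for all }j\}$ as a setting in which $R_n^+=o(n)$.

A code is \emph{adaptive} if it attains $(1+o(1))R_n^+$ without knowing $f$. The \textsc{ac}-code is adaptive over envelopes with non-decreasing hazard rate \cite{Bon,BBG}. Boucheron, Gassiat and Ohannessian \cite{BGO} brought in the max-stable envelopes, and showed that their \textsc{etac}-code loses at most a factor of order $\ln n$ on the heavy-tailed ones. Acharya et al.\ \cite{AJOS} determined the order of $R_n^+$ for power laws. Ben-Hamou, Boucheron and Gassiat \cite{BHBG} found an equivalent of $R_n^+$ for light tails, and reduced the loss to $\ln\ln n$ with the \textsc{pc}-code.

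\subsection{Coding with bounded memory}

The programme of \cite{BGO} asks for codes that work online and with modest resources. The three codes above all maintain a growing table of exact counts, and we ask how much of this table is needed.

\begin{dfn}[\textsc{code with memory $S$}]\label{dfn:memory}
A code has memory $S$ if it is given by a set of at most $e^S$ states, an initial state $M_0$, updates $M_t=\varphi_t(M_{t-1},X_t)$, and predictive distributions $q_t(\cdot\mid M_t)$, through
\[
Q_n(X_{1:n})=\prod_{t=0}^{n-1}q_t(X_{t+1}\mid M_t).
\]
We write $R_n^+(S)$ for the infimum of $R^+(Q_n)$ over such codes.
\end{dfn}

Only the state is charged. The maps $\varphi_t,q_t$ are arbitrary and may depend on time.

Lower bounds in this model apply to every one-pass prefix encoder with $e^S$ states and write-only output, whatever the resources of the decoder. Indeed, let $Z_t(m)\le1$ be the Kraft sum of the outputs that remain to be written from a reachable state $m$ at time $t$. If reading $x$ then emits $b$ bits, put $q_t(x\mid m)=2^{-b}Z_{t+1}(\varphi_{t+1}(m,x))/Z_t(m)$. The product telescopes, so $Q_n$ gives probability at least $2^{-l}$ to a message encoded in $l$ bits.

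For a single coin, Leighton and Rivest \cite{LR} showed that the best limiting mean squared error of a randomized \emph{time-invariant} machine with $k$ states is of order $1/k$. Berg, Ordentlich and Shayevitz \cite{BOS} obtained the same rate deterministically. Their lower bounds rest on the absence of a clock, and on an infinite alphabet a clock takes negligible space compared with $R_n^+$. Gagie \cite{Gag} found a memory--redundancy trade-off, nearly tight in the exponent, for individual strings over a fixed alphabet. The work closest to ours in method is that of Braverman, Garg and Woodruff \cite{BGW}. They proved that approximating the majority of $n$ fair coins needs $\Omega(\ln n)$ memory even with a clock, and that this cost adds up over independent streams. Their constants are unspecified. To our knowledge, no first-order trade-off between memory and redundancy was previously known for any envelope class.

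\subsection{Contributions and organization of the paper}

For a light-tailed envelope, writing down the source to the accuracy that $n$ observations allow takes about $R_n^+$ nats. Exact counts take about $2R_n^+$, because the lower half of the digits of each count is statistical noise. We show that these noisy digits are nevertheless needed. A coder that stores only a fraction $\eta$ of them, on average over time, learns as if it saw only a fraction $\eta$ of the data.

Theorem~\ref{thm:count} is the precise form of this statement. It leads to our main result, Theorem~\ref{thm:light}, which gives an equivalent of $R_n^+(S)$ for non-increasing light-tailed envelopes when $S/R_n^+\to\sigma\in(1,\infty)$. Corollary~\ref{cor:two} shows, under a growth condition on the envelope, that redundancy starts to increase exactly when $\sigma$ falls below $2$. Theorem~\ref{thm:frechet} treats non-increasing Fr\'echet envelopes.

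Section~\ref{sec:env} describes the envelopes. Section~\ref{sec:code} constructs the rotating counter code (\textsc{rc}-code). Section~\ref{sec:main} states the results. The lower bound is proved in Section~\ref{sec:lower}, the \textsc{rc}-code is analyzed in Section~\ref{sec:upper}, and Fr\'echet classes are handled in Section~\ref{sec:frechet}. The remaining short proofs are in the Appendix.

Throughout, $d(a,b)=a\ln(a/b)-a+b\ge0$. We use the elementary bounds
\begin{equation}\label{eq:d}
\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{2\min(a,b)},
\qquad
D\Big(p,\frac{q}{\sum_jq_j}\Big)\le\sum_jd(p_j,q_j).
\end{equation}
The last one holds for any summable weights $q$, with equality if they sum to one.

\section{Envelope Classes}\label{sec:env}

In this paper an \emph{envelope} is a \emph{non-increasing} sequence $f:\Np\to(0,1]$ with $1<\sum_jf_j<\infty$. Its tail is $\Fb(k)=\sum_{j>k}f_j$, interpolated continuously between integers. As in \cite{BGO}, the envelope is called Gumbel or Fr\'echet according to the maximum domain of attraction of this tail. Our reference for regular variation is \cite{BGT}.

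\subsection{Light-tailed envelopes}

For $t\ge1$ put
\[
\nu(t)=\#\{j:tf_j\ge1\},\qquad w_j(t)=\tfrac12\ln^+(tf_j),\qquad
\rho(t)=\sum_jw_j(t)=\int_1^t\frac{\nu(s)}{2s}\,\dd s,
\]
and $\kappa(t)=\sum_j\min(1,tf_j)$. The number $w_j(t)$ is half the length of a count of size $tf_j$.

\begin{dfn}[\textsc{light tail}]
An envelope is light-tailed if $\nu(t)=o(\rho(t))$ as $t\to\infty$.
\end{dfn}

\begin{lem}\label{lem:light}
Gumbel envelopes are light-tailed. If $f$ is light-tailed, then $\ln n=o(\rho(n))$, and there is a sequence $u_n=o(\rho(n))$ such that, for large $n$ and all $S\ge u_n$,
\[
\nu(n)\le u_n,\qquad \kappa(n)\le2u_n,\qquad n\sum_{j>S}f_j\,\frac jS\le2u_n .
\]
\end{lem}

The proof is in the Appendix.

\subsection{Fr\'echet envelopes}

The envelope is Fr\'echet with index $\gamma>0$ when $\Fb$ is regularly varying with index $-1/\gamma$. The exact threshold of \cite{BGO} is the solution $m_t$ of $t\Fb(m_t)=m_t$. It is regularly varying with index $\gamma/(1+\gamma)$, and $R_n^+\asymp m_n$ \cite{BGO,BHBG}.

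The monotone density theorem gives $tf_{\lceil xm_t\rceil}\to x^{-1-1/\gamma}/\gamma$ for every $x>0$. Potter's bounds and dominated convergence then give
\begin{equation}\label{eq:riemann}
\frac1{m_t}\sum_jh(tf_j)\longrightarrow\int_0^\infty h\big(x^{-1-1/\gamma}/\gamma\big)\,\dd x<\infty
\end{equation}
whenever $h\ge0$ is non-decreasing and $h(x)=O(\min(x^a,\ln(2+x)))$ for some $a>\gamma/(1+\gamma)$.

\section{The RC-Code}\label{sec:code}

The code has two parameters, the memory $S$ and an integer $K\ge4$. It uses neither $f$ nor $n$. In this section and in Section~\ref{sec:upper}, $\epsilon=1/K$ and $\delta=K^{-3}$.

Each counter is either \emph{open} or \emph{closed}. An open counter records its symbol. A closed counter ignores its symbol and is rounded to about half its digits. The counters take turns being open.

\subsection{Construction of the code}

\emph{Epochs and slots.} Let $t_0=0$ and $t_{k+1}=t_k+K(1+\lfloor t_k/K^2\rfloor)$. Epoch $k$ is the interval $(t_k,t_{k+1}]$, and it is cut into $K$ slots of equal length. We always have $(1+\epsilon)t_k\le t_{k+1}\le(K+2)\max(1,t_k)$. If $t_{k+1}\ge2K^2$, we also have $t_{k+1}\le(1+2\epsilon)t_k$.

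\emph{Counters.} A configuration consists of the set $\cD$ of symbols seen so far and, for each $j\in\cD$, a number $N_j\ge1$ and a non-empty set $E_j$ of slots in which $j$ is open. Put $\eta_j=|E_j|/K$. An unseen symbol has $N_j=0$ and is open in all slots. It stays open until the end of the epoch in which it first occurs. At time $s$ define
\[
\omega_j(s)=\eta_j^{-1}\,\IND\{j\text{ is open at time }s\}.
\]
If $X_s=j$, then $N_j$ increases by $\omega_j(s)$. This is Horvitz--Thompson weighting \cite{HT}. At the end of each slot, all counters are rounded down to the grid $\{(i\delta)^2:i\in\mathbb N\}$, which contains $1$.

\emph{Schedule.} Put $v_j=\frac12\ln\max(1,N_j)$. At the end of each epoch, choose $\eta_j\in\{\epsilon,2\epsilon,\dots,1\}$ for $j\in\cD$ so as to
\begin{equation}\label{eq:plan}
\text{minimize }\sum_{j\in\cD}\frac1{\eta_j}\quad\text{subject to}\quad\sum_{j\in\cD}(1+\eta_j)v_j\le(1-3\epsilon)S.
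\end{equation}
If this is infeasible, take $\eta_j=\epsilon$. List the symbols of $\cD$ by decreasing $v_j$, repeating $j$ exactly $K\eta_j$ times, and deal the list cyclically to the $K$ slots. This defines the sets $E_j$. The loads of two slots differ by at most $\max_jv_j$, so each slot $i$ satisfies
\begin{equation}\label{eq:load}
\sum_{j:\,i\in E_j}v_j\le\sum_j\eta_jv_j+\max_jv_j.
\end{equation}

\emph{Prediction.} The exposure $e_j(t)=\sum_{s\le t}\omega_j(s)$ equals $t$ at the end of each epoch. It can therefore be computed from $t$ and $E_j$. Let $a_j=S/((S+j-1)(S+j))$, which is a probability distribution on $\Np$. After $t$ symbols, the code predicts in proportion to the weights
\[
\tilde q_t(j)=\frac{N_j}{e_j(t)}\quad(j\in\cD),\qquad
\tilde q_t(j)=\frac{\epsilon(1+|\cD|)}{t+1}\,a_j\quad(j\notin\cD).
\]
The idea of an escape probability proportional to $|\cD|$ is also used by the \textsc{pc}-code \cite{BHBG}.

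\subsection{Enforcing the memory bound}

Let $o_j=0$ if $N_j$ lies on the grid, and $o_j=1$ otherwise. Define the \emph{size} of a configuration as
\begin{equation}\label{eq:size}
\ln2+\lambda(\cD)+\sum_{j\in\cD}\big[(1+\epsilon)(1+o_j)v_j+c_K\big],
\qquad \lambda(\cD)=\sum_{j\in\cD}\ln\frac1{a_j}-\ln|\cD|!\,.
\end{equation}
Every $N_j$ is a multiple of $\delta^2/K!$. We can thus choose $c_K$ so that the sum of $\exp(-(1+\epsilon)(1+o_j)v_j-c_K)$ over all pairs $(N_j,E_j)$ is at most $1/2$. The sum of $e^{-\lambda(\cD)}$ over sets of any given cardinality is at most $1$. Hence sizes satisfy Kraft's inequality, and at most $e^{S-1}$ configurations have size at most $S-1$.

If the size ever exceeds $S-1$, the code moves to an absorbing state in which it predicts with $(a_j)$. For $S\ge2$ it therefore has memory $S$ on every input.

\section{Main Results}\label{sec:main}

\subsection{Light-tailed envelope classes}

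For $b>0$ and $S>\rho(n)$ define
\begin{align*}
\Psi_t(b)&=\min\Big\{\sum_{j\le\nu(t)}\frac1{\eta_j}\ :\ 0<\eta_j\le1,\ \sum_{j\le\nu(t)}\eta_jw_j(t)\le b\Big\},\\
\Gamma_n(S)&=\sum_{t=1}^n\frac{\Psi_t(S-\rho(t))}{2t}.
\end{align*}
The minimizer has the form $\eta_j=\min(1,c/\sqrt{w_j(t)})$. Rescaling the $\eta_j$ shows that
\begin{equation}\label{eq:psi}
\nu(t)\le\Psi_t(b)\le\nu(t)\max\Big(1,\frac{\rho(t)}b\Big),\qquad
\Psi_t(b')\le\Psi_t(b)\le\frac{b'}b\,\Psi_t(b')\quad(b\le b').
\end{equation}
Note also that $\sum_{t\le n}\nu(t)/(2t)=\rho(n)+O(\nu(n))$.

\begin{thm}[\textsc{memory--redundancy trade-off}]\label{thm:light}
Let $f$ be a non-increasing light-tailed envelope. Then $R_n^+\sim\rho(n)$. Suppose that $S_n/\rho(n)\to\sigma$.
\begin{enumerate}[(i)]
\item If $\sigma<1$, then $R_n^+(S_n)/R_n^+\to\infty$.
\item If $1<\sigma<\infty$, then $R_n^+(S_n)\sim\Gamma_n(S_n)$.
\item If $1<\sigma<\infty$, there is a constant $c_\sigma$, depending only on $\sigma$, such that for every $K\ge c_\sigma$ the \textsc{rc}-code $Q_n$ with parameters $(S_n,K)$ satisfies
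\[
\limsup_{n\to\infty}\frac{R^+(Q_n)}{\Gamma_n(S_n)}\le1+\frac{c_\sigma}K .
\]
\end{enumerate}
\end{thm}

The equivalence $R_n^+\sim\rho(n)$ is due to \cite{BHBG} for slowly varying $\nu$, and we recover it along the way. The formula for $\Gamma_n$ reads as follows. At time $t$, the current estimate of the source occupies $\rho(t)$ nats. The remaining $S-\rho(t)$ nats are available for counting. Observing symbol $j$ a fraction $\eta_j$ of the time takes $\eta_jw_j(t)$ of them, and results in a loss of $1/(2t\eta_j)$ per step.

\begin{cor}[\textsc{twice the redundancy}]\label{cor:two}
In the setting of Theorem~\ref{thm:light}:
\begin{enumerate}[(i)]
\item If $\sigma\ge2$, then $R_n^+(S_n)\sim R_n^+$.
\item If $\sigma<2$ and $\nu(t^2)=O(\nu(t))$, then $\liminf_nR_n^+(S_n)/R_n^+>1$. This applies to $f_j=\min(1,Ae^{-\alpha j^b})$ for all $\alpha,b>0$.
\item If $f_j=\min(1,Ae^{-\alpha j})$ and $1<\sigma<2$, then
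\[
\frac{R_n^+(S_n)}{R_n^+}\longrightarrow\frac\sigma2+\int_{\sigma/2}^1\psi\Big(\frac\sigma y-1\Big)\dd y,
\qquad\text{where }\ \psi\Big(\frac{4z-z^4}3\Big)=\frac{2+z^3}{3z}\ \text{ for }0<z\le1.
\]
\end{enumerate}
\end{cor}

The lower bound also applies to the classical finite-alphabet problem.

\begin{cor}[\textsc{finite alphabets}]\label{cor:finite}
Consider the class of all memoryless sources on a fixed alphabet of size $k\ge2$. If $S_n\sim\sigma\frac{k-1}2\ln n$ with $1<\sigma<2$, then
\[
\liminf_{n\to\infty}\frac{R_n^+(S_n)}{\frac{k-1}2\ln n}\ge\sigma-1+\sigma\ln\frac{\sigma}{2\sigma-2}>1 .
\]
\end{cor}

Every asymptotically minimax code for this class thus has at least $n^{k-1-o(1)}$ states. Up to the $o(1)$ in the exponent, this is the number used by the Krichevsky--Trofimov code \cite{KT}.

\subsection{Fr\'echet envelope classes}

For $A\ge0$ define
\[
\cL(A)=\sup_{\Theta}\ \inf_{U}\ \big[I(\Theta;U)+\E\,d(\Theta,U)\big].
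\]
Here $\Theta$ ranges over random variables with finitely many values in $[0,A]$, and $U$ over non-negative random variables coupled with $\Theta$. This is a worst-case rate--distortion Lagrangian \cite{Ber}. It is non-decreasing, and positive for $A>0$. The choices $U=A$ and $U=\lfloor\Theta\rfloor+1$ show that $\cL(A)\le\min(A,1+\ln(1+A))$. Put
\[
k_\gamma=\int_0^\infty\cL\big(x^{-1-1/\gamma}/\gamma\big)\,\dd x\in(0,\infty).
\]

\begin{thm}[\textsc{fr\'echet trade-off}]\label{thm:frechet}
Let $f$ be a non-increasing Fr\'echet envelope with index $\gamma>0$.
\begin{enumerate}[(i)]
\item There is a constant $A_f$ such that $R_n^+(A_fm_n)\le R_n^+ +o(1)$.
\item If $S_n\to\infty$ and $S_n=o(m_n)$, then
\[
R_n^+(S_n)\sim\gamma\Big(\frac{k_\gamma}{1+\gamma}\Big)^{1+1/\gamma}\,n\Fb(S_n).
\]
\item For every sequence $S_n\to\infty$, we have $R_n^+(S_n)\asymp m_n+n\Fb(S_n)$.
\end{enumerate}
\end{thm}

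The threshold $m_n$ of \cite{BGO} is therefore also the order of the memory that is necessary and sufficient for the minimax rate. The codes behind Theorem~\ref{thm:frechet} use the envelope. We do not determine the Fr\'echet constant for general $S_n\asymp m_n$, and we do not treat $\sigma=1$ in Theorem~\ref{thm:light}.

\section{Minimax Redundancy of Light-Tailed Classes under a Memory Constraint}\label{sec:lower}

\subsection{The cost of counting}

The following inequality concerns one known source and an arbitrary streaming algorithm.

\begin{thm}[\textsc{cost of counting}]\label{thm:count}
Let $X_1,\dots,X_T$ be independent with law $p$. Let $M_0$ be constant, and let $M_t=\varphi_t(M_{t-1},X_t)$ take finitely many values. Let $C_j$ be the number of occurrences of $j$ in $X_{1:T}$, and put
\begin{equation}\label{eq:eta}
\eta_j=\frac{\operatorname{var}\big(\E[C_j\mid M_T]\big)}{Tp_j}\in[0,1].
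\end{equation}
There is an absolute constant $c$ such that, for every set $J$ of symbols with $Tp_j\ge3$,
\[
\frac1T\sum_{t=1}^TH(M_t)\ \ge\ \sum_{j\in J}\Big[\frac{\eta_j}2\,\ln\frac{Tp_j}{\ln(Tp_j)}-c\Big].
\]
\end{thm}

The coefficient $\eta_j/2$ cannot be improved, as one sees by counting a rare symbol during a fraction $\eta_j$ of the time and then rounding the count. The starting decomposition \eqref{eq:chain} is the information cost of \cite{BGW}. The new step is to test each of its terms against an increment of one martingale. This yields the exact constant, and the linear dependence on $\eta_j$.

\begin{proof}
In this proof $c$ denotes absolute constants. Given $X_{1:s-1}$, the law of $(X_s,M_t)$ depends only on $M_{s-1}$. Also, $X_s$ is independent of $M_{s-1}$. The chain rule gives
\begin{equation}\label{eq:chain}
H(M_t)=\sum_{s\le t}I(X_s;M_t\mid M_{s-1})=\sum_{s\le t}\sum_j i_j(s,t),
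\end{equation}
where
\[
i_j(s,t)=p_j\,\E\,d(L,1)\ge0,\qquad L=\frac{\PP\{X_s=j\mid M_{s-1},M_t\}}{p_j}.
\]
It suffices to bound $\sum_{s\le t\le T}i_j(s,t)$ for one $j\in J$. Write $p=p_j$, $\eta=\eta_j$, $x=Tp$ and $\chi_s=\IND\{X_s=j\}$.

\emph{A martingale.} Let $Y_T=\E[C_j\mid M_T]-x$ and $Y_t=\E[Y_T\mid X_{1:t}]$. Future symbols are independent of the past, so $Y_t$ is a function of $M_t$. Put $\Delta_t=Y_t-Y_{t-1}$ and $V=\sum_t\Delta_t^2$. Then
\[
\E V=\E Y_T^2=\E[Y_T(C_j-x)]=\eta x.
\]
Burkholder's inequality \cite{Bur} states that $\E V^2$ and $\E Y_T^4$ are within absolute constant factors of each other. Hence $\E V^2\le c\,\E(C_j-x)^4\le cx^2$.

\emph{One term.} Fix a lag $\ell$ with $(\ln x)/p\le\ell\le T$. For $1\le s\le T-\ell+1$ put $t=s+\ell-1$ and $G_s=Y_t-Y_{s-1}$, which is a function of $(M_{s-1},M_t)$. The elementary inequality behind Pinsker's bound gives, for every real $g$,
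\[
d(L,1)\ge\frac{3(L-1)^2}{2(L+2)}\ge(L-1)g-\frac{(L+2)g^2}6 .
\]
Take $g=G_s/(\ell p)$, multiply by $p$, and take expectations:
\begin{equation}\label{eq:oneterm}
i_j(s,t)\ge\frac{\E[(\chi_s-p)G_s]}{\ell p}-\frac{\E[(\chi_s+2p)G_s^2]}{6\ell^2p^2}.
\end{equation}

\emph{Summing over positions.} By the martingale property, $\E[(\chi_s-p)G_s]=\E[(\chi_s-p)Y_T]$. The last $\ell-1$ positions are missing from the sum over $s$. By Cauchy--Schwarz they account for at most $\sqrt{x\ell p}$, so
\begin{equation}\label{eq:first}
\sum_s\E[(\chi_s-p)G_s]\ge x\big(\eta-\sqrt{\ell/T}\big).
\end{equation}

In the second term of \eqref{eq:oneterm} the cross products vanish, that is,
$\E[(\chi_s+2p)G_s^2]=\sum_{r=s}^t\E[(\chi_s+2p)\Delta_r^2]$.
Let $Z\ge0$ be the least number such that every window of at most $\ell$ consecutive positions contains at most $\ell p+Z$ occurrences of $j$. Summing first over $s$ for fixed $r$ gives
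\[
\sum_s\E[(\chi_s+2p)G_s^2]\le\E[(3\ell p+Z)V].
\]
Cut $[1,T]$ into at most $2x$ consecutive blocks of length $\ell$, the last one possibly shorter. Then $Z$ is at most three times the largest absolute partial sum of $\chi_s-p$ from the start of a block. By Bernstein's maximal inequality, this partial sum exceeds $z$ in a given block with probability at most $2\exp(-z^2/(2\ell p+2z/3))$. A union bound and $\ell p\ge\ln x$ give $\E Z^2\le c\,\ell p\ln x$. Therefore
\begin{equation}\label{eq:second}
\sum_s\E[(\chi_s+2p)G_s^2]\le3\ell p\,\eta x+cx\sqrt{\ell p\ln x}.
\end{equation}

\emph{Summing over lags.} Equations \eqref{eq:oneterm}--\eqref{eq:second} give
\[
\frac1T\sum_si_j(s,s+\ell-1)\ge\frac1\ell\Big(\frac\eta2-\sqrt{\frac\ell T}-c\sqrt{\frac{\ln x}{\ell p}}\Big).
\]
Sum over $\lceil(\ln x)/p\rceil\le\ell\le T$. The two negative terms have bounded sums, and $\sum1/\ell\ge\ln(x/\ln x)-\ln2$.
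\end{proof}

\subsection{Building a Bayes model}

Let $f$ be light-tailed, and fix $\epsilon\in(0,1/2)$. Choose $j_0$ with $\sum_{j\le j_0}f_j\ge1$ and $\sum_{j>j_0}f_j\le\epsilon$. For $j_0<j\le\nu(n)$, let
\[
p_j=(1-\epsilon U_j)f_j,
\]
where the $U_j$ are independent with density $2\sin^2(\pi u)$ on $[0,1]$. Larger symbols get no mass. The remaining mass $p_*\ge1-\epsilon$ is spread over $\{1,\dots,j_0\}$ in proportion to $f$. The random source $p$ always lies in $\Lambda(f)$.

Fix a code with memory $S=S_n$. Let $B\le R^+(Q_n)$ be its redundancy averaged over this prior. Let $\mu_j(t)$ be the least mean squared error of an estimator of $p_j$ based on $M_t$. Projecting $q_t(j\mid M_t)$ onto $[(1-\epsilon)f_j,f_j]$ can only decrease $d(p_j,\cdot)$. Hence \eqref{eq:d} gives
\begin{equation}\label{eq:B}
B\ge\sum_{t=1}^{n-1}\ \sum_{j_0<j\le\nu(n)}\frac{\mu_j(t)}{2f_j}.
\end{equation}

Put $x_0=4\pi^2/\epsilon^3$. For $T<n$, let $J_T=\{j>j_0:Tf_j\ge x_0\}$. The symbols outside $J_T$ are negligible, because by Lemma~\ref{lem:light}
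\begin{equation}\label{eq:negl}
\max_{T<n}\sum_{j\notin J_T}w_j(T)+\sum_{T<n}\frac{\nu(T)-|J_T|}{T}=O\big(j_0\ln n+\nu(n)\ln x_0\big)=o(\rho(n)).
\end{equation}
For $j\in J_T$, let $\bar\eta_j(T)$ be the prior mean of the quantity \eqref{eq:eta}, computed conditionally on $p$.

\begin{lem}\label{lem:vt}
For $j\in J_T$, we have $\displaystyle\frac{\mu_j(T)}{f_j}\ge\frac{1-\epsilon}{T(\bar\eta_j(T)+5\epsilon)}$.
\end{lem}

\begin{proof}
Let $C_*$ be the number of symbols of $X_{1:T}$ that are at most $j_0$. The score of $M_T$ with respect to $p_j$ is
\[
\E\Big[\frac{C_j-Tp_j}{p_j}-\frac{C_*-Tp_*}{p_*}\ \Big|\ M_T\Big].
\]
Its $L^2$ norm is at most $\sqrt{T\eta_j/p_j}+\sqrt{T(1-p_*)/p_*}$. Since $p_j(1-p_*)/p_*\le2\epsilon^2$, the Fisher information of $M_T$ is at most $T(\eta_j+4\epsilon)/((1-\epsilon)f_j)$. The Fisher information of the prior density of $p_j$ is $4\pi^2/(\epsilon f_j)^2\le\epsilon T/f_j$.

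For a smooth prior density vanishing at its endpoints, the van Trees inequality \cite{GL} states that the Bayes risk is at least the reciprocal of the sum of the prior information and the mean Fisher information. Apply it conditionally on the other coordinates of $p$, and then use Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:budget}
If $B\le A\rho(n)$ for a constant $A$, then, uniformly over $T<n$ and over such codes,
\[
\sum_{j\in J_T}\bar\eta_j(T)\,w_j(T)\le S-\rho(T)+o(\rho(n)).
\]
\end{lem}

\begin{proof}
We have $S\ge H(M_t)=I(p;M_t)+H(M_t\mid p)$. We average the two terms over $1\le t\le T$. Put $y=|J_T|$. Since $y\le\nu(n)=o(\rho(n))$, we have $y\ln(c\rho(n)/y)=o(\rho(n))$ for each constant $c>0$. The left side is read as $0$ when $y=0$.

The $p_j$, $j\in J_T$, are independent, and the Gaussian law maximizes entropy for a given variance. Hence, for a constant $c_\epsilon$,
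\[
I(p;M_t)\ge\sum_{j\in J_T}I(p_j;M_t)\ge\sum_{j\in J_T}\Big[w_j(T)-\frac12\ln\frac{T\mu_j(t)}{f_j}-c_\epsilon\Big].
\]
By \eqref{eq:B}, the average of $T\mu_j(t)/f_j$ over $t\le T$ and $j\in J_T$ is at most $2B/y$. Concavity of the logarithm and \eqref{eq:negl} give
\[
\frac1T\sum_{t\le T}I(p;M_t)\ge\rho(T)-o(\rho(n)).
\]

Next apply Theorem~\ref{thm:count} conditionally on $p$. As $2w_j(T)-\ln2\le\ln(Tp_j)\le2w_j(T)$, we get
\[
\frac1T\sum_{t\le T}H(M_t\mid p)\ge\sum_{j\in J_T}\Big[\bar\eta_j(T)w_j(T)-\tfrac12\ln(2w_j(T))-c\Big].
\]
Finally, $\sum_{j\in J_T}\ln(2w_j(T))\le y\ln(2\rho(n)/y)=o(\rho(n))$.
\end{proof}

\subsection{Bounding the minimax redundancy}

The sources in the Bayes model have a common finite support. Lemma~\ref{lem:vt} therefore applies to an unconstrained code, with the whole past as its state. Using $\bar\eta_j\le1$, \eqref{eq:B} and \eqref{eq:negl}, and then letting $\epsilon\to0$, we obtain $R_n^+\ge(1-o(1))\rho(n)$.

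If $\sigma<1$, the right side of Lemma~\ref{lem:budget} is eventually negative at $T=n-1$. So $B\le A\rho(n)$ is impossible for large $n$, whatever the constant $A$. Thus $R_n^+(S_n)/\rho(n)\to\infty$.

Now let $1<\sigma<\infty$. By \eqref{eq:psi}, $\Gamma_n(S)\asymp\rho(n)$, so we may assume $B\le A\rho(n)$. Put $\eta_j'=(\bar\eta_j(T)+5\epsilon)/(1+5\epsilon)$ for $j\in J_T$, and $\eta_j'=1$ for the other $j\le\nu(T)$. By Lemma~\ref{lem:budget} and \eqref{eq:negl}, for large $n$ this vector is feasible for $\Psi_T(S-\rho(T)+6\epsilon\rho(n))$. Lemma~\ref{lem:vt}, \eqref{eq:B} and \eqref{eq:negl} then give
\[
B\ge\frac{1-\epsilon}{1+5\epsilon}\sum_{T<n}\frac{\Psi_T\big(S-\rho(T)+6\epsilon\rho(n)\big)}{2T}-o(\rho(n)).
\]
The missing term $T=n$ is $O(\nu(n)/n)$, and $S-\rho(T)\ge(\sigma-1-o(1))\rho(n)$. Applying \eqref{eq:psi} and letting $\epsilon\to0$ yields
\begin{equation}\label{eq:lower}
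R_n^+(S_n)\ge(1-o(1))\,\Gamma_n(S_n).
\end{equation}

\section{Analysis of the RC-Code}\label{sec:upper}

Let $f$ be light-tailed, let $S=S_n\sim\sigma\rho(n)$ with $1<\sigma<\infty$, and fix $K\ge10\sigma/(\sigma-1)$. All bounds below are uniform over $p\in\Lambda(f)$. Constants in $O_K(\cdot)$ may depend on $K$, while those in $O(\epsilon)$ are absolute.

We first run the code without its absorbing state, on an infinite sample. We write $\cD_t$, $N_j(t)$ and $v_j(t)$ for the values after $t$ symbols, and $\eta_j(s)$ for the value in force at time $s$.

\subsection{Size of the configuration}

Let $C_j(I)$ be the number of occurrences of $j$ in a time interval $I$. Put $z_n=4u_n+8\ln n=o(S)$. Let $\cG$ be the event that
\begin{equation}\label{eq:good}
\sum_j\Big|\ln\frac{1+C_j(I)}{1+|I|p_j}\Big|\le z_n\ \text{ for all intervals }I\subset[1,n],
\qquad\text{and}\qquad \sum_{t\le n}\ln^+\frac{X_t}S\le z_n .
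\end{equation}

\begin{lem}\label{lem:good}
We have $\PP(\cG^c)=O(n^{-5})$. For large $n$, on $\cG$, the size \eqref{eq:size} is at most $S-1$ up to time $n$. Moreover, on $\cG$, for every $s\le n$ in epoch $k$,
\begin{equation}\label{eq:planbound}
\sum_{j\in\cD_{t_k}}\frac1{\eta_j(s)}\le\Psi_s\big(S-\rho(s)-5\epsilon S\big)+\#\{j\in\cD_s:j>\nu(s)\}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Probability of $\cG$.} Let $C$ be Poisson with mean $x$, and let $W=(1+C)/(1+x)$. If $x\ge1$, then $\E W+\E W^{-1}\le3$. If $x\le1$, then $\max(W,W^{-1})\le(1+C)(1+x)$. In both cases $\E e^{|\ln W|}\le e^{2\min(1,x)}$.

The counts $C_j(I)$ are distributed as independent Poisson variables conditioned on an event of probability at least $1/(e\sqrt n)$. The exponential of the first sum in \eqref{eq:good} thus has mean at most $e\sqrt n\,e^{2\kappa(n)}$. The exponential of the second sum has mean at most $\exp(n\sum_{j>S}f_jj/S)$. Lemma~\ref{lem:light}, Markov's inequality and a union bound over at most $n^2$ intervals prove the first claim. From now on we work on $\cG$.

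\emph{The dictionary.} At most $2\kappa(n)$ symbols have $np_j>1/2$. Every other symbol of $\cD_n$ contributes at least $\ln(4/3)$ to \eqref{eq:good} with $I=[1,n]$. Hence $|\cD_n|=O(z_n)$. Since $1/a_j\le4S\max(1,j/S)^2$, we have, for every sample and every $t\le n$,
\begin{equation}\label{eq:dict}
\lambda(\cD_t)\le|\cD_t|\ln\frac{4eS}{|\cD_t|}+2\sum_{s\le n}\ln^+\frac{X_s}S .
\end{equation}
On $\cG$ the right side is $o(S)$.

\emph{The counters.} Put $\bar v_j(t)=\frac12\ln(1+tp_j)$. From $N_j(t)\le KC_j([1,t])$ we get
\begin{equation}\label{eq:up}
\sum_j\big(v_j(t)-\bar v_j(t)\big)^+=O_K(z_n)\qquad(t\le n).
\end{equation}
We claim that, for $t\le n$ in epoch $k$,
\begin{equation}\label{eq:down}
\sum_j\big(\bar v_j(t)-v_j(t_k)\big)^+=O_K(z_n).
\end{equation}
For $k=0$ the sum is at most $K$. Let $k\ge1$. Symbols with $np_j<1$ contribute at most $\kappa(n)$ in total. There are at most $\kappa(n)$ other symbols, and each was open during some slot $I$ of epoch $k-1$. For such a symbol $N_j(t_k)\ge C_j(I)/4$, and hence $\max(1,N_j(t_k))\ge(1+C_j(I))/5$. Since $t=O_K(|I|)$, applying \eqref{eq:good} to each of the $K$ slots proves \eqref{eq:down}.

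\emph{The schedule.} Let $s\le n$ lie in epoch $k$. Since $\bar v_j(t_k)\le w_j(s)+\frac12\ln2$, Equation \eqref{eq:up} gives $\sum_j(v_j(t_k)-w_j(s))^+=o(S)$. Take the minimizer for $\Psi_s(S-\rho(s)-5\epsilon S)$, round its entries up to multiples of $\epsilon$, and set $\eta_j=1$ for $j>\nu(s)$. Then
\[
\sum_j(1+\eta_j)v_j(t_k)\le\rho(s)+\big(S-\rho(s)-5\epsilon S\big)+\epsilon\rho(s)+o(S)\le(1-3\epsilon)S .
\]
So \eqref{eq:plan} is feasible, and its value satisfies \eqref{eq:planbound}.

\emph{The size.} Only open counters can be off the grid. By \eqref{eq:up} and \eqref{eq:down}, the $v_j$ increase by $o(S)$ in total during an epoch. Also, $\max_jv_j\le\frac12\ln(Kn)=o(S)$. Equations \eqref{eq:plan}, \eqref{eq:load} and \eqref{eq:dict} now bound the size by $(1+\epsilon)(1-3\epsilon)S+o(S)\le S-1$.
\end{proof}

The redundancy is a sum of non-negative one-step divergences, and $D(p,a)\le\ln(4S)+2\sum_jf_j\ln j=O(\ln n)$. By Lemma~\ref{lem:good}, restoring the absorbing state therefore adds only $o(1)$ to the redundancy. By \eqref{eq:d}, it remains to bound $\sum_{t<n}\sum_j\E\,d(p_j,\tilde q_t(j))$.

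\subsection{Contribution of the unseen symbols}

We have
\[
\sum_{j\notin\cD_t}d(p_j,\tilde q_t(j))\le\sum_{j\notin\cD_t}p_j\ln\big(K(t+1)p_j\big)
+\sum_{j\notin\cD_t}p_j\ln\frac1{(1+|\cD_t|)a_j}+\frac{\epsilon(1+|\cD_t|)}{t+1}.
\]
Take expectations and sum over $t<n$.
\begin{itemize}
\item Since $\PP\{j\notin\cD_t\}=(1-p_j)^t$, the first term contributes at most $O_K(\kappa(n))$.
\item The second term is the conditional mean of $\lambda(\cD_{t+1})-\lambda(\cD_t)$, so it contributes $\E\lambda(\cD_n)$. This is $o(S)$ by \eqref{eq:dict}, concavity, $\E|\cD_n|\le\kappa(n)$ and Lemma~\ref{lem:light}.
\item Since $\E|\cD_t|\le\kappa(t)$, the third term contributes at most $2\epsilon\rho(n)+O(\kappa(n)+\ln n)$.
\end{itemize}
The unseen symbols thus cost at most $(2\epsilon+o(1))\rho(n)$.

\subsection{Contribution of the seen symbols}

Fix $j$ and a time $t$ in epoch $k$. Write $p=p_j$, $x=tp$, $N=N_j(t)$ and $e=e_j(t)$. If $j\in\cD_t$, then $1\le N\le KC_j([1,t])$ and $\max(1,t_k)\le e\le Kt$. Therefore $d(p,N/e)\le p\ln^+(Kx)+N/e$. For $x<2K^2$ this gives
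$\E[\IND\{j\in\cD_t\}\,d(p,N/e)]=O_K(p)$.
These pairs $(j,t)$ contribute $O_K(\kappa(n))$ in total.

Now let $x\ge2K^2$, so that $t_{k+1}\le(1+2\epsilon)t_k$. Write $N-pe=Y-r$, where
\[
Y=\sum_{s\le t}\omega_j(s)\big(\IND\{X_s=j\}-p\big)
\]
and $r\ge0$ is the accumulated rounding error.

The weight $\omega_j(s)$ is determined by $X_{1:s-1}$, so $Y$ is a martingale sum. Over a complete epoch, $\sum_s\omega_j(s)^2=\sum_s1/\eta_j(s)$. Together with Burkholder's inequality, this gives
\[
\E Y^2\le p\sum_{s\le t_{k+1}}\E\frac1{\eta_j(s)},\qquad \E Y^4=O_K(x^2).
\]

Let $\tilde N_h=\sum_{s\le t_h}\omega_j(s)\IND\{X_s=j\}$ be the count without rounding. Its mean is $pt_h$, and it is at most $KC_j([1,t_h])$. Rounding a value $y$ removes at most $2\delta\sqrt y$. Hence $r\le2K\delta\sum_{h\le k+1}\tilde N_h^{1/2}$. The $t_h$ grow at least by the factor $1+\epsilon$, so Minkowski's inequality gives
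\[
\|r\|_2\le2K\delta\cdot3K\sqrt{pt_{k+1}}=O(\epsilon)\sqrt x,\qquad \|r\|_4=O_K(\sqrt x).
\]

By the fourth moment bounds, the event $N<(1-\epsilon)pe$ has probability $O_K(x^{-2})$. On this event a seen symbol has $d(p,N/e)\le p\ln(Kx)$. Summing over $t$ gives $O_K(1)$ for each symbol with $np_j\ge1$, and thus $O_K(\kappa(n))$ in total.

Outside this event, we use \eqref{eq:d}, the bound $e\ge t/(1+2\epsilon)$, and $(Y-r)^2\le(1+\epsilon)Y^2+(1+K)r^2$. The expected loss is then at most
\begin{equation}\label{eq:mainloss}
\frac{1+O(\epsilon)}{2t^2}\sum_{s\le t_{k+1}}\E\frac1{\eta_j(s)}+\frac{O(\epsilon)}t .
\end{equation}
Sum \eqref{eq:mainloss} over $2K^2/p\le t<n$ and over $j$. The last term gives $O(\epsilon)\rho(n)$. In the first term we exchange the sums over $s$ and $t$, using $t_{k+1}\le(1+2\epsilon)t$. The result is at most
\[
(1+O(\epsilon))\sum_{j:\,np_j\ge1}\ \sum_{s\le2n}\frac{\E[1/\eta_j(s)]}{2\max(s,1/p_j)} .
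\]

Recall that $1/\eta_j\le K$. For each $j$, the terms with $s<1/p_j$ or $s>n$ therefore sum to $O_K(1)$. The same holds for the terms in which $j$ is unseen at the start of the epoch of $s$, since that has probability at most $\exp(1-sp_j/(K+2))$. These terms contribute $O_K(\kappa(n))$.

To the remaining terms we apply \eqref{eq:planbound}. The event $\cG^c$ contributes $o(1)$. The second term of \eqref{eq:planbound} contributes at most $\sum_{s\le n}\sum_{j:sf_j<1}f_j\le\kappa(n)$. Collecting all the contributions,
\[
R^+(Q_n)\le(1+O(\epsilon))\sum_{s\le n}\frac{\Psi_s\big(S-\rho(s)-5\epsilon S\big)}{2s}+\big(O(\epsilon)+o(1)\big)\rho(n).
\]
We have $S-\rho(s)\ge(\sigma-1-o(1))\rho(n)$ and $\Gamma_n(S)\ge(1-o(1))\rho(n)$. So \eqref{eq:psi} gives part (iii) of Theorem~\ref{thm:light}.

Letting $K\to\infty$ and using \eqref{eq:lower} gives part (ii). For $\sigma=2$, Equation \eqref{eq:psi} shows that $\Gamma_n(S_n)\sim\rho(n)$. With the lower bounds of Section~\ref{sec:lower}, this proves $R_n^+\sim\rho(n)$ and part (i). The proof of Theorem~\ref{thm:light} is complete.

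\section{Minimax Redundancy of Fr\'echet Classes under a Memory Constraint}\label{sec:frechet}

This section proves Theorem~\ref{thm:frechet}.

\subsection{Storing all the counts}

Take a code within $1/n$ of $R_n^+$ and average it over permutations of the message. By convexity this does not increase its redundancy. Its predictions now depend only on the current vector of counts $c=(c_j)$. With $x_j=nf_j$, give this vector the size
\[
\sum_j\ln(1+x_j)+\sum_jc_j\ln(1+1/x_j).
\]
These sizes come from a product of geometric laws, so they satisfy Kraft's inequality. They also increase with time. The first sum is $O(m_n)$ by \eqref{eq:riemann}. For fixed $0<\theta<1/(1+\gamma)$, the second sum satisfies at time $n$
\[
\E\prod_{t\le n}(1+1/x_{X_t})^\theta\le\exp\sum_jx_j\big((1+1/x_j)^\theta-1\big)\le\exp\sum_j\min(1,x_j^{1-\theta})=e^{O(m_n)}.
\]
If $A_f$ is large enough, the size exceeds $A_fm_n-1$ with probability at most $e^{-m_n}$. In that case we move to an absorbing state and predict in proportion to $f$, at a cost of at most $\ln\sum_jf_j$ per step. This proves (i).

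\subsection{Lower bound for small memory}

Write $S=S_n$. For $y>0$ put $\beta(y)=yS/\Fb(yS)$. Then $m_{\beta(y)}=yS$ and $S/\beta(y)\sim y^{-1-1/\gamma}\Fb(S)$. For $a,b>0$ we have
\begin{equation}\label{eq:sup}
\max_{y>0}\,(ay-b)\,y^{-1-1/\gamma}=\gamma\Big(\frac a{1+\gamma}\Big)^{1+1/\gamma}b^{-1/\gamma}.
\end{equation}

Fix $y$, put $\beta=\beta(y)$, and take $j_0$ as in Section~\ref{sec:lower}. For $j>j_0$, draw the $p_j$ independently, so that $\beta p_j$ attains $\cL(\beta f_j)$ within $2^{-j}$. Spread the remaining mass over $\{1,\dots,j_0\}$ as before. For any code with memory $S$ and any $t$, with $q=q_t(\cdot\mid M_t)$,
\[
S+\beta\,\E D(p,q)\ge\sum_{j>j_0}\big[I(p_j;q_j)+\E\,d(\beta p_j,\beta q_j)\big]\ge(k_\gamma-o(1))\,yS .
\]
The last step uses \eqref{eq:riemann}. Every symbol therefore costs at least $(k_\gamma y-1-o(1))y^{-1-1/\gamma}\Fb(S)$. Equation \eqref{eq:sup} gives the lower bound in (ii).

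\subsection{Upper bound for small memory}

The code measures the source one group of symbols at a time, and stores each measurement with a vector quantizer. It refines the quantizers until the memory is almost full.

Fix a small $\delta>0$. Let $y_i=\delta(1+\delta)^i$ for $0\le i\le i_*$, where $i_*$ is the first index with $y_{i_*}\ge1/\delta$. Put $\beta_i=\beta(y_i)$. Let $\tau=\lceil WS/\Fb(S)\rceil$, where $W$ is a large constant. Since $S=o(m_n)$, we have $\tau=o(n)$ and $S=o(n\Fb(S))$. Unless stated otherwise, constants below may depend on $\delta$, $W$ and $f$.

Put $b_j=\ln(2+\tau f_j)+\cL(\beta_{i_*}f_j)$. Each $b_j$ is $O(\ln S)$, and $\sum_{j\le S/\delta}b_j=O(S)$ by \eqref{eq:riemann}. So the symbols $j\le S/\delta$ can be split into $O(1)$ groups $G$ with $\sum_{j\in G}b_j\le\delta S$. To \emph{measure} a group, count its symbols during $\tau$ steps with saturating counters, and form $\hat p_j=\min(f_j,C_j/\tau)$. This takes at most $e^{\delta S}$ states.

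\begin{lem}\label{lem:vq}
For each group $G$ and level $i$, there is a codebook with prefix-coded indices such that every measurement $\hat p$ has a codeword $u$, with index of length $l$, satisfying
\[
l+\beta_i\sum_{j\in G}d(\hat p_j,u_j)\le\sum_{j\in G}\cL(\beta_if_j)+O(\ln S).
\]
\end{lem}

\begin{proof}
This is the random coding argument of rate--distortion theory \cite{Ber}. By the Gibbs variational principle, the infimum in the definition of $\cL$ equals
\[
\inf_\pi\ \E\Big[-\ln\int e^{-d(\Theta,u)}\pi(\dd u)\Big],
\]
where $\pi$ ranges over probability measures. The expression in brackets is convex in $\pi$, and $\hat p_j$ has finitely many possible values. The minimax theorem therefore provides laws $\pi_j$ such that, for all these values,
\[
-\ln\int e^{-\beta_id(\hat p_j,u)}\pi_j(\dd u)\le\cL(\beta_if_j)+1/|G|.
\]

Draw codewords independently from $\prod_{j\in G}\pi_j$. Put $b=1+\sum_{j\in G}\cL(\beta_if_j)$. For fixed $\hat p$, the distortion $\Delta=\beta_i\sum_{j\in G}d(\hat p_j,u_j)$ of a codeword satisfies $\E e^{-\Delta}\ge e^{-b}$. Splitting the range of $\Delta$ into unit intervals, we find an integer $1\le h\le b+2$ with
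\[
\PP\{\Delta\le h\}\ge\frac{e^{h-b-1}}{2(b+2)}.
\]
Except with probability $e^{-S}$, one of the first $\lceil2(b+2)Se^{b+1-h}\rceil$ codewords then has $\Delta\le h$. There are fewer than $e^S$ measurements, so some codebook serves them all. Finally, an index $r$ has a prefix description of length $\ln r+O(\ln\ln(3+r))$.
\end{proof}

\emph{The learning phase.} Go through the levels $i=0,\dots,i_*$. At each level, measure each group in turn and replace its stored index by the one from Lemma~\ref{lem:vq}. Stop replacing as soon as the total length of the stored indices exceeds $(1-5\delta)S$. For small $\delta$ this cannot happen at level $0$, where the total is at most $(k_\gamma\delta+o(1))S$. Each index has length at most $2\delta S$, so the total never exceeds $(1-3\delta)S$.

This phase lasts $O(\tau)$ steps. During it, we predict with the code of part (i), restarted every $L$ steps, where $L$ is the largest integer with $A_fm_L\le\delta S$. Since $L\asymp\tau$ and $R_L^+=O(m_L)$, the phase costs $O(S)=o(n\Fb(S))$. The total memory is at most $(1-3\delta)S+2\delta S+O(1)\le S$.

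\emph{The stored model.} Suppose the replacements stop at level $i\ge1$. Every group is then at level $i-1$ or $i$. Lemma~\ref{lem:vq} and \eqref{eq:riemann} give
\begin{equation}\label{eq:stored}
\sum_{j\le S/\delta}d(\hat p_j,u_j)\le\big(k_\gamma(1+\delta)y_{i-1}-(1-5\delta)+o(1)\big)\,y_{i-1}^{-1-1/\gamma}\,\Fb(S).
\end{equation}
If they never stop, the sum is at most $(k_\gamma\delta^{1/\gamma}+o(1))\Fb(S)$.

\emph{The remaining steps.} After the learning phase, predict with the weights $u_j'=u_j+1/\tau$ for $j\le S/\delta$, and $f_j$ for larger $j$. The larger symbols cost at most $(\delta^{1/\gamma}+o(1))\Fb(S)$ per step.

For $j\le S/\delta$, put $p_j'=\hat p_j+1/\tau$ and $g=\ln(p_j'/u_j')\le\ln(1+\tau f_j)$. Then
\[
d(p_j,u_j')=d(p_j,p_j')+d(p_j',u_j')+(p_j-p_j')g .
\]
We have $d(p_j,p_j')\le(p_j-p_j')^2/p_j'$ and $d(p_j',u_j')=p_j'(g-1+e^{-g})\ge p_j'g^2/(2+g^+)$. The log-sum inequality gives $d(p_j',u_j')\le d(\hat p_j,u_j)$. Bounding the product term by the arithmetic--geometric mean inequality, we obtain
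\[
d(p_j,u_j')\le(1+\delta)\,d(\hat p_j,u_j)+\Big(1+\frac{2+\ln(1+\tau f_j)}{4\delta}\Big)\frac{(p_j-p_j')^2}{p_j'} .
\]
For any one measurement, the last fraction has mean at most $1/\tau$. Indeed, saturation can only decrease it, and $\E[1/(C_j+1)]\le1/(\tau p_j)$. The measurement finally used is one of $i_*+1$ possible ones, and we bound its error by the sum over all of them. The error terms then add up, over $j$, to $O((\ln W)/W)\,\Fb(S)$, with a constant independent of $W$.

Combine this with \eqref{eq:stored} and \eqref{eq:sup}. Letting $n\to\infty$, then $W\to\infty$, and then $\delta\to0$ proves (ii).

For (iii), note that (ii) holds along all admissible sequences. There is thus a constant $c>0$ such that $R_n^+(S)\asymp n\Fb(S)$ uniformly for $1/c\le S\le cm_n$. In this range $n\Fb(S)$ is at least of order $m_n$. For $S>cm_n$ we have $R_n^+\le R_n^+(S)\le R_n^+(cm_n)$. Both ends are of order $m_n$, and $n\Fb(S)=O(m_n)$. This completes the proof of Theorem~\ref{thm:frechet}.

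\appendices
\section{Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
A Gumbel tail with unbounded support is rapidly varying, that is, $\Fb(\lambda x)/\Fb(x)\to0$ for all $\lambda>1$. Since $f$ is monotone, $f_{\lceil\lambda^2j\rceil}=O(\Fb(\lambda j)/j)$ and $\Fb(j)-\Fb(\lambda j)=O(jf_j)$. So $f$ is rapidly varying too, and $\nu$ is slowly varying. Karamata's theorem then gives $\nu=o(\rho)$.

Now let $f$ be light-tailed. Since $\nu(t)\to\infty$, we have $\ln n=o(\rho(n))$. The derivative of $\ln\rho$ with respect to $\ln t$ is $\nu/(2\rho)$, which tends to $0$. Hence $\rho(t)\le\rho(n)(t/n)^{1/3}$ for $t\ge n$ and $n$ large. It follows that
\[
u_n:=\sup_{t\ge n}\nu(t)(n/t)^{1/3}=o(\rho(n)),
\]
and clearly $u_n\ge\nu(n)$. For $j>\nu(n)$, monotonicity gives $j\le\nu(1/f_j)\le u_n(nf_j)^{-1/3}$, that is, $nf_j\le(u_n/j)^3$. The two remaining bounds follow by summation.
\end{proof}

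\begin{proof}[Proof of Corollary~\ref{cor:two}]
Part (i) follows from \eqref{eq:psi} and monotonicity in $S$.

For (ii), by monotonicity we may assume that $\sigma=2-3\delta>1$. Suppose that $\ln(n/t)\le2\delta\rho(n)/\nu(n)$, so that $\rho(t)\ge(1-\delta)\rho(n)$. Every vector that is feasible for $\Psi_t(S_n-\rho(t))$ then satisfies
\[
\sum_{j\le\nu(t)}(1-\eta_j)w_j(t)\ge2\rho(t)-S_n\ge(\delta-o(1))\rho(n).
\]
Since $w_j(t)\le\frac12\ln n$ and $1/\eta-1\ge1-\eta$, we get $\Psi_t(S_n-\rho(t))-\nu(t)\ge(2\delta-o(1))\rho(n)/\ln n$. Summing over these $t$ gives
\[
\frac{\Gamma_n(S_n)}{\rho(n)}\ge1+\frac{2\delta^2\rho(n)}{\nu(n)\ln n}-o(1).
\]
Finally $\rho(n)\ge\frac14\nu(\sqrt n)\ln n$, and $\nu(\sqrt n)/\nu(n)$ is bounded below by assumption.

For (iii), the numbers $2w_j(t)/\ln t$, $j\le\nu(t)$, become uniformly distributed on $[0,1]$. The limiting minimizer is $\eta(v)=\min(1,z/\sqrt v)$. It uses the fraction $2\int_0^1v\eta(v)\,\dd v=(4z-z^4)/3$ of $\rho(t)$, and $\int_0^1\dd v/\eta(v)=(2+z^3)/(3z)$. Thus $\Psi_t(s\rho(t))/\nu(t)$ tends to $\psi(s)$ for $s\le1$, and equals $1$ for $s\ge1$. By monotonicity, the convergence is uniform for $s$ bounded away from $0$. The substitution $y=\rho(t)/\rho(n)$ in $\Gamma_n$ gives the result.
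\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Use the Bayes model of Section~\ref{sec:lower} with $f_j=\epsilon/k$ for $2\le j\le k$, and give the remaining mass to symbol $1$. For $T$ larger than a constant, $J_T=\{2,\dots,k\}$ and $w_j(T)=\frac12\ln T+O(1)$. The proofs of Lemmas~\ref{lem:vt} and~\ref{lem:budget} apply with $\rho(T)$ replaced by $\frac{k-1}2\ln T$.

We may assume $B=O(\ln n)$. At $T=n^y$, the average of the $\bar\eta_j(T)$ over $j$ is then at most $\min(1,\sigma/y-1)+o(1)$, uniformly for $y$ bounded away from $0$. Apply \eqref{eq:B}, Lemma~\ref{lem:vt} and convexity, and let $\epsilon\to0$. The lower limit in the statement is at least
\[
\int_0^1\max\Big(1,\frac y{\sigma-y}\Big)\dd y=\sigma-1+\sigma\ln\frac\sigma{2\sigma-2}.\qedhere
\]
\end{proof}

\end{document}
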